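# THE COST OF FACTOR ALIGNMENT: COMPARING PREPARED GAUSSIANS TAKES $d^{1-\Theta(\varepsilon)}$ ADAPTIVE READS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast surrogates for mixture Wasserstein prepare each Gaussian once and give up the pairwise alignment of covariance factors. We study the cost of recovering that alignment. Two Gaussians on $\mathbb R^d$ are prepared separately, with shared randomness and unlimited time and space. A comparison reads bits of the two representations adaptively and decides whether the 2-Wasserstein distance is at most $\tau$ or exceeds $\alpha\tau$. The number of reads equals the two-way communication complexity of this problem. For fixed $\alpha$ and arbitrary covariances, we prove that it is $\Theta(1)$ when $\alpha>\sqrt2$, is $\Theta(d^{2/3})$ when $\sqrt{3/2}<\alpha<\sqrt2$, and is $d^{1-\Theta(\varepsilon)}$ when $\alpha=1+\varepsilon$ is close to one. For centered Gaussians whose covariances are projectors of equal rank, we determine the order for every $\alpha$ outside a sequence of thresholds. It is $\Theta(d^{1-1/(2k-1)})$, where $k$ is the least degree of a polynomial approximating $1-\sqrt{1-z}$ within a factor $\alpha^2$ on $[0,1]$. The lower bounds hold for any number of rounds and lose no logarithms. They also give tight classical bounds for a trace estimation problem that quantum protocols solve with one clean qubit.

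## 1 INTRODUCTION

Mixture Wasserstein (MW) compares Gaussian mixtures through two optimizations (Chen et al., 2019; Delon & Desolneux, 2020). One matches components. The other aligns the covariance factors of each pair and yields the Bures–Wasserstein (BW) cost (Bhatia et al., 2019). Hilbert Mixture Wasserstein (HMW) avoids both by preparing each mixture independently, and splits its error into a matching term and a factor term (Anonymous, 2026). Sliced constructions also allow reuse, but change the response to covariance shape (Piening & Beinert, 2025; Anonymous, 2026). We ask whether any preparation can make the factor term small while keeping comparison cheap.

One route represents each Gaussian by a vector. The optimal Euclidean distortion of BW is $\sqrt2$ for $d\ge2$ (Blum-Smith et al., 2025), and Euclidean distances can be tested with a constant number of bits (Kushilevitz et al., 2000). This does not limit a procedure that uses what it has read about one Gaussian to decide what to read about the other.

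A second route treats the cost as a spectral sum. Streaming and sketching lower bounds for such sums use spectra with equal low moments (Li & Woodruff, 2016; Yang, 2026). Those bounds concern a single pass or a fixed linear sketch. Several passes help, since Braverman et al. (2018) estimate an even Schatten $p$-norm with $O(d^{1-1/(p-1)})$ words. Against unrestricted interaction, the closest bound we know is $\Omega(\sqrt d)$ for the trace of a product of four unitary matrices (Arunachalam et al., 2023).

We prove upper and lower bounds for all adaptive comparisons. A constant number of reads suffices above the factor $\sqrt2$, whereas every fixed factor below it requires $\Omega(d^{2/3})$ reads. For projector covariances, the exponent passes through $0,\frac23,\frac45,\frac67,\dots$ as the accuracy increases. For arbitrary covariances, factor $1+\varepsilon$ takes $d^{1-\Theta(\varepsilon)}$ reads, with no dependence on conditioning.

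The upper bound comes from an integral formula for BW in terms of Cayley transforms. The lower bound hides one principal angle at a time and expands in spherical harmonics, a tool used for a related problem by Klartag & Regev (2011). Estimating each transcript separately would give only the exponent $1-1/k$. To reach $1-1/(2k-1)$, we show that an $s$-bit protocol falls short of that estimate by a factor $\sqrt s$. This step adapts the covariance cleaning idea of Girish et al. (2023) through a new potential function.

## 2 Problem and Geometric Motivation

### 2.1 Prepared Gaussian Comparison

Let $G=\mathcal N(\mu,\Sigma)$ and $F=\mathcal N(\nu,\Lambda)$, with positive semidefinite $d\times d$ covariances. Their squared Wasserstein distance is

$$W_2^2(G,F)=\|\mu-\nu\|^2+\mathrm{BW}^2(\Sigma,\Lambda),\qquad \mathrm{BW}^2(\Sigma,\Lambda)=\operatorname{tr}\big(\Sigma+\Lambda-2(\Sigma^{1/2}\Lambda\Sigma^{1/2})^{1/2}\big).$$

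For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

Fix $\alpha>1$ and $\tau>0$. A *prepared comparison scheme* draws a random seed and maps each Gaussian, measurably and separately, to a bit string of unrestricted length. The comparison knows the seed and reads at most $s$ bits of the two strings, choosing each position from the earlier answers. With probability at least $2/3$, it must accept if $W_2\le\tau$ and reject if $W_2>\alpha\tau$. Let $Q_d(\alpha)$ be the least $s$ for which a scheme exists at every $\tau$. Define $Q_d^{\rm proj}(\alpha)$ in the same way for centered pairs whose covariances are orthogonal projectors of equal rank.

Such a scheme is equivalent to a public-coin protocol in which Alice holds $G$, Bob holds $F$, and the transcript determines the answer. A read is simulated by having the owner send the bit. Conversely, a representation can list its owner's next bit for every partial transcript. We use protocol language below. Asymptotic notation refers to $d\to\infty$, with constants that may depend on $\alpha$ and $k$.

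### 2.2 Alignment and Principal Angles

Let $P,P'$ be projectors of equal rank with principal angles $\theta_i$. The nonzero eigenvalues of $P-P'$ are the nonzero numbers $\pm\sin\theta_i$, and

$$\mathrm{BW}^2(P,P')=\sum_i f(\sin^2\theta_i),\qquad f(z)=2\big(1-\sqrt{1-z}\big).\tag{1}$$

The Frobenius distance records only $\sum_i\sin^2\theta_i$. Since $f(z)/z$ increases from 1 to 2, many small angles and a few right angles can give the same Frobenius distance while their BW distances differ by nearly $\sqrt2$. Higher moments reduce this ambiguity. Define

$$\kappa_k=\inf\{\kappa\ge1:\ p\le f\le\kappa p\text{ on }[0,1]\text{ for some polynomial }p\text{ of degree}\le k\},\qquad \gamma_k=1-\frac1{2k-1}.$$

Appendix A.3 shows that, for an absolute constant $c>0$,

$$\kappa_1=2,\qquad \kappa_2=\frac{17+7\sqrt7}{27}\approx1.316,\qquad 1+\frac ck\le\kappa_k\le1+\frac1k.\tag{2}$$

## 3 Cayley Representation

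General covariances have eigenvalues at many scales. We represent each covariance by one unitary matrix per scale.

### 3.1 Gaussian representation

For $t>0$, set

$$U_t=(tI+i\Sigma)(tI-i\Sigma)^{-1},\qquad V_t=(tI+i\Lambda)(tI-i\Lambda)^{-1},\qquad S_t=\tfrac14(U_t-V_t)^*(U_t-V_t).$$

Each of $U_t,V_t$ depends on a single Gaussian, and $0\preceq S_t\preceq I$.

### 3.2 Polynomial pricing

Let $\mathsf U_k$ be the Chebyshev polynomial of the second kind. Define a polynomial $p_k$ of degree $k$ by

$$p_k(0)=0,\qquad (1-z)\,p_k'(z)=1-\frac{\mathsf U_k(\sqrt z)^2}{(k+1)^2}.$$

In particular, $p_1(z)=z$.

**Theorem 1** (Polynomial pricing of BW). *For all positive semidefinite $\Sigma,\Lambda$,*

$$\mathrm{BW}^2(\Sigma,\Lambda)=-\frac1\pi\int_0^\infty\log\det(I-S_t)\,dt.\tag{3}$$

*For every $k\ge1$, the quantity $B_k=\frac1\pi\int_0^\infty\operatorname{tr}p_k(S_t)\,dt$ satisfies*

$$\frac{k}{k+1}\,\mathrm{BW}^2(\Sigma,\Lambda)\le B_k\le \mathrm{BW}^2(\Sigma,\Lambda).$$

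The error is relative, even for nearly equal or singular covariances. Computing $B_k$ involves no optimization over alignments.

## 4 Comparison Complexity

Proofs are in Appendix A.

### 4.1 Upper and lower bounds

**Theorem 2** (Cost of adaptive comparison). *Fix $\alpha>1$ and an integer $k\ge1$.*

1. *If $\alpha^2>1+1/k$, then $Q_d(\alpha)=O(d^{\gamma_k})$.*
2. *If $\alpha^2>\kappa_k$, then $Q_d^{\rm proj}(\alpha)=O(d^{\gamma_k})$.*
3. *If $k\ge2$ and $\alpha^2<\kappa_{k-1}$, then $Q_d(\alpha)\ge Q_d^{\rm proj}(\alpha)=\Omega(d^{\gamma_k})$. The same lower bound holds for positive definite covariances whose condition numbers are bounded by a constant depending on $\alpha$ and $k$.*

For projectors, the bounds match between consecutive thresholds:

$$Q_d^{\rm proj}(\alpha)=\Theta\big(d^{1-1/(2k-1)}\big)\qquad\text{for }\kappa_k<\alpha^2<\kappa_{k-1}.$$

For arbitrary Gaussians, the theorem and (2) give the following, with $C$ an absolute constant.

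| Approximation factor | Adaptive reads |
|---|---|
| $\alpha>\sqrt2$ | $\Theta(1)$ |
| $\sqrt{3/2}<\alpha<\sqrt2$ | $\Theta(d^{2/3})$ |
| $\alpha=1+\varepsilon$, $\varepsilon$ small and fixed | $\Omega(d^{1-C\varepsilon})$ and $O(d^{1/(1+\varepsilon)})$ |

The last row uses $k=\lceil1/(2\varepsilon)\rceil$ in part 1, and $k$ a small multiple of $1/\varepsilon$ in part 3.

### 4.2 Moment matching against adaptive procedures

The lower bound follows from a statement about every continuous statistic of the principal angles.

**Theorem 3** (Matched angle distributions). *Fix $k\ge2$, $\eta>0$ and a continuous $\varphi:[0,1]\to\mathbb R$. Let $\omega_0,\omega_1$ be probability measures on $[0,1]$ with equal moments up to order $k-1$. There are $\lambda,c>0$ such that, for all large $d$ and $n=\lfloor\lambda d\rfloor$, two distributions $\mathcal D_0,\mathcal D_1$ on pairs of equal-rank projectors in $\mathbb R^d$ have the following properties.*

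1. *Under $\mathcal D_b$, with probability at least $0.99$, $\big|n^{-1}\sum_i\varphi(\sin^2\theta_i)-\int\varphi\,d\omega_b\big|\le\eta$.*
2. *For every protocol with at most $cd^{\gamma_k}$ bits, the acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by at most $0.1$.*

The exponent is sharp because of the next inequality, which involves no Gaussian geometry.

**Theorem 4** (Correlation created by a protocol). *Let Alice and Bob have independent inputs. Let $\xi$ and $\zeta$ be bounded, mean-zero functions of their respective inputs, with values in a common Euclidean space. Suppose that, for integers $s,m\ge1$, some $\rho>0$, and every set $A$ of Alice's inputs with positive probability,*

$$\|\operatorname{Cov}\xi\|\le\frac\rho s,\qquad \big\|\mathbb E[\xi\mid A]\big\|^2\le\rho\Big(1+\frac1s\log\frac1{\Pr(A)}\Big)^m,$$

*and likewise for $\zeta$. Then the transcript $\Pi$ of every deterministic $s$-bit protocol satisfies*

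$$\mathbb E\Big[\big(\mathbb E[\langle\xi,\zeta\rangle\mid\Pi]\big)^2\Big]\le C_m\,\rho^2/s.$$

For a typical transcript, Cauchy–Schwarz bounds the conditional correlation by $O(\rho)$. The theorem reduces this to $O(\rho/\sqrt s)$.

## 5 Applications

### 5.1 Gaussian mixture comparison

**Corollary 5** (Mixture costs). *Fix $\alpha>\sqrt{1+1/k}$ and let $0<\delta<1/2$. Consider mixtures with $K$ and $M$ components, known weights, and all cross-component distances at most one. Reading $O(d^{\gamma_k}\operatorname{polylog}(KM/\delta))$ bits per component pair gives, with probability at least $2/3$, an estimate with*

$$\mathrm{MW}\le\widehat{\mathrm{MW}}\le\alpha\,\mathrm{MW}+\delta.$$

*The same guarantee holds for the root mean square cost of any prescribed coupling, reading only pairs in its support.*

The Hilbert coupling of HMW has at most $K+M-1$ such pairs. Conversely, Theorem 2 already applies to mixtures with one component. No choice of factors, ordering or slicing can therefore give a fixed factor below $\sqrt2$ with $o(d^{2/3})$ reads.

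### 5.2 Trace estimation with one clean qubit

**Corollary 6** (Products of reflections). *For each $k\ge2$ there is $\varepsilon_k>0$ with the following property. If Alice and Bob hold equal-rank projectors $P,P'$, then estimating*

$$d^{-1}\operatorname{tr}\big[\big((I-2P)(I-2P')\big)^k\big]$$

*to a fixed additive error $\varepsilon\le\varepsilon_k$ takes $\Theta(d^{1-1/(2k-1)})$ bits of two-way randomized communication.*

When $d$ is a power of two, this trace is the bias of a Hadamard test with one clean qubit and a maximally mixed register. The test sends $2k-1$ messages of $1+\log_2d$ qubits. Estimating the bias of one-clean-qubit protocols to constant accuracy thus requires classical communication with exponent arbitrarily close to one. Arunachalam et al. (2023) obtained the exponent $1/2$ in this model. Exponents close to one were known for general quantum protocols (Bansal & Sinha, 2021; Sherstov et al., 2021).

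## 6 Discussion and Conclusion

Beyond the factor $\sqrt2$, preparation cannot make factor alignment cheap. The remaining cost is polynomial in the dimension, yet sublinear for every fixed accuracy, and it is governed by a degree of polynomial approximation.

Two limitations remain. The upper bounds count bits read or exchanged, and they do not bound running time or representation size. Also, for arbitrary covariances and $k\ge2$, we locate the value of $\alpha^2$ at which the exponent falls to $\gamma_k$ only within $[\kappa_k,1+1/k]$. We have not proved that projectors are the hardest inputs at every accuracy.

## AI USE STATEMENT

An AI model derived the results and wrote this paper. The proofs have not been machine-checked.

## A COMPLETE PROOFS

Sections A.1–A.3 give the representation, the upper bounds and the thresholds. Sections A.4–A.6 give the lower bounds, and A.7 gives the applications. Constants may change from line to line, and subscripts indicate their dependence.

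### A.1 The Cayley representation

Direct multiplication gives $U_t+V_t=2(tI-i\Sigma)^{-1}(t^2I+\Sigma\Lambda)(tI-i\Lambda)^{-1}$. Since $I-S_t=\frac14(U_t+V_t)^*(U_t+V_t)$,

$$\det(I-S_t)=\frac{\det(I+\Sigma\Lambda/t^2)^2}{\det(I+\Sigma^2/t^2)\det(I+\Lambda^2/t^2)}>0.\tag{4}$$

Thus the unitary matrix $W_t=V_t^*U_t$ never has eigenvalue $-1$. Apply Rellich's theorem (Kato, 1966) to the analytic Hermitian family $i(I-W_t)(I+W_t)^{-1}$. It shows that $W_t$ has analytic unit eigenvectors and eigenvalues $e^{2i\theta_l(t)}$, with analytic $\theta_l(t)\in(-\pi/2,\pi/2)$. The eigenvalues of $S_t$ are $\sin^2\theta_l(t)$.

**Lemma 7** (Slow variation across scales). *Each branch $\theta=\theta_l$ satisfies, for $c\ge1$,*

$$c^{-1}|\tan\theta(t)|\le|\tan\theta(ct)|\le c\,|\tan\theta(t)|.$$

*Consequently, $c^{-2j}\operatorname{tr}S_t^j\le\operatorname{tr}S_{ct}^j\le c^{2j}\operatorname{tr}S_t^j$ for $j\ge1$.*

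An angle close to $\pi/2$ therefore stays large over a long range of scales.

*Proof.* Write $\operatorname{Im}U=(U-U^*)/2i=2t\Sigma(t^2I+\Sigma^2)^{-1}\succeq0$. Then $tU'=-iU\operatorname{Im}U$, and likewise for $V$. Hence $tW'=i(\operatorname{Im}V)W-iW\operatorname{Im}U$. For a unit eigenvector $v$, this gives

$$2t\theta'=\operatorname{Im}(v^*Vv)-\operatorname{Im}(v^*Uv).$$

Since $Uv=e^{2i\theta}Vv$, we can write $v^*Vv=e^{-i\theta}\chi$ and $v^*Uv=e^{i\theta}\chi$ with $|\chi|\le1$. Thus $t\theta'=-\sin\theta\operatorname{Re}\chi$.

Both $e^{\pm i\theta}\chi$ have nonnegative imaginary part, so $|\sin\theta\operatorname{Re}\chi|\le\cos\theta\operatorname{Im}\chi$. Squaring and using $|\chi|\le1$ yields $|\operatorname{Re}\chi|\le\cos\theta$. Therefore $|t(\tan\theta)'|\le|\tan\theta|$, and Grönwall's inequality proves the first claim. The second follows from $\sin^2\theta=\tan^2\theta/(1+\tan^2\theta)$. □

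*Proof of Theorem 1.* For $a\ge0$ we have $\int_0^\infty\log(1+a/t^2)\,dt=\pi\sqrt a$. Applying this to the eigenvalues of $\Sigma^2$, $\Lambda^2$ and $\Sigma\Lambda$ in (4) proves (3).

For $0<\phi<\pi/2$, define

$$w(\phi)=\tan\phi\sum_l\big|\{t>0:|\theta_l(t)|>\phi\}\big|.$$

Let $\phi'<\phi$ and $c=\tan\phi/\tan\phi'$. By Lemma 7, $|\theta_l(t)|>\phi$ implies $|\theta_l(ct)|>\phi'$. Hence $w$ is nonincreasing. For a nondecreasing $C^1$ function $g$ with $g(0)=0$, the layer-cake formula gives

$$\int_0^\infty\sum_lg(|\theta_l(t)|)\,dt=\int_0^{\pi/2}g'(\phi)\cot\phi\;w(\phi)\,d\phi.$$

Take $g=-\log\cos^2\phi$ and then $g=p_k(\sin^2\phi)$. With $H(\phi)=\mathsf U_k(\sin\phi)^2/(k+1)^2\in[0,1]$, we obtain

$$\mathrm{BW}^2=\frac2\pi\int_0^{\pi/2}w,\qquad B_k=\frac2\pi\int_0^{\pi/2}(1-H)\,w.$$

Thus $B_k\le\mathrm{BW}^2$. In the variable $\psi=\pi/2-\phi$, the function $(k+1)H$ is the Fejér kernel $1+2\sum_{l=1}^k(1-\frac l{k+1})\cos2l\psi$. Integration gives

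$$(k+1)\int_0^\phi H=\phi-\frac1{k+1}\sum_{n=1}^k\sum_{l=1}^n\frac{\sin2l\psi}l\le\phi.$$

The last step is the Fejér–Jackson inequality, $\sum_{l\le n}\sin(lx)/l\ge0$ on $[0,\pi]$ (Andrews et al., 1999). The superlevel sets of $w$ are initial intervals, so $\int Hw\le\frac1{k+1}\int w$. □

### A.2 The comparison protocols

We use one standard primitive. Suppose Alice and Bob hold vectors $u,v$ in a real separable Hilbert space. For a shared isonormal Gaussian process $\mathsf g$,

$$\mathbb E\cos(\mathsf g(u)-\mathsf g(v))=e^{-\|u-v\|^2/2}.$$

They exchange rounded values modulo $2\pi$ for independent copies of $\mathsf g$. With $O_\eta(1)$ bits, this estimates $\min\{\|u-v\|^2,4\}$ within $\eta$ with probability $0.99$. Call this the *Euclidean test*.

**Lemma 8** (Interactive trace estimation). *Fix $k\ge2$. For $i$ in a finite set, let Alice and Bob hold real symmetric matrices $A_i,B_i$. Suppose $D_i=A_i-B_i$ satisfies $\|D_i\|\le1$ and $\|D_i\|_F^2\le R_i$, with public $R_i\ge1$. For any integers $L_i\ge1$, there are unbiased estimators of all $\operatorname{tr}D_i^{2j}$, $1\le j\le k$, with variances at most $C_kR_i^2/L_i$. A protocol of $C_k\sum_iL_iR_i^{\gamma_k}$ bits computes all of them with probability $0.99$.*

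The estimator follows Braverman et al. (2018). Rounding and hashing reduce each exchanged number to a constant number of bits.

*Proof.* Suppose Alice holds a real number $a$ and Bob holds $b$. Their *rounded difference* at step $\sigma$ is the integer

$$n=\lfloor a/\sigma+\upsilon\rfloor-\lfloor b/\sigma+\upsilon\rfloor,$$

where $\upsilon$ is shared and uniform on $[0,1]$. Then $\mathbb E\,\sigma n=a-b$ and $|\sigma n-(a-b)|\le\sigma$. Assume first that both players learn every rounded difference.

*One run.* Drop the index $i$, and put $p=2j$, $m=\lceil R^{\gamma_k}\rceil$ and $\sigma_l^2=R(1+4R/m)^{l-1}$. Start from a shared standard Gaussian vector $y_0=g$. For $l=1,\dots,p-1$, draw fresh shared standard Gaussian vectors $g_1,\dots,g_m$. Let $n_e$ be the rounded difference of $\langle g_e,Ay_{l-1}\rangle$ and $\langle g_e,By_{l-1}\rangle$ at step $\sigma_l$, and set $y_l=(\sigma_l/m)\sum_en_eg_e$. Given the past,

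$$\mathbb Ey_l=Dy_{l-1},\qquad \operatorname{Cov}y_l\preceq m^{-1}\big(3\|Dy_{l-1}\|^2+\sigma_l^2\big)I.$$

Let $b_g=\max\{1,\|Dg\|^2/R\}$, so that $\mathbb Eb_g^2\le4$. Induction gives $\mathbb E[\|Dy_{l-1}\|^2\mid g]\le b_g\sigma_l^2$.

The sequence $Z_l=\langle D^{p-l}g,y_l\rangle$ is a martingale, with $\mathbb EZ_0=\operatorname{tr}D^p$ and $\operatorname{Var}Z_0\le2R$. Since $\|D^{p-l}g\|^2\le b_gR$ for $l<p$,

$$\operatorname{Var}Z_{p-1}\le2R+\sum_{l=1}^{p-1}\frac{16R\sigma_l^2}m\le C_kR\,(1+R/m)^{2k-1}\le C_kR^2.$$

The run returns $R$ times the rounded difference of $\langle g,Ay_{p-1}\rangle$ and $\langle g,By_{p-1}\rangle$ at step $R$. This is unbiased and adds at most $R^2$ to the variance. Average $L_i$ independent runs for each $i$ and $j$.

*Communication.* Perform all runs in parallel, in at most $2k$ stages. They use $N=O_k(\sum_iL_iR_i^{\gamma_k})$ rounded differences, each with second moment $O_k(1)$. With probability $0.995$, their squares sum to at most $C_kN$. Only $e^{O_k(N)}$ integer vectors of dimension at most $N$ satisfy this bound.

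At each stage, each player sends an $O_k(N)$-bit public random hash of their own vector of integer parts. The other player searches the permitted differences for a matching hash. By a union bound, all stages are decoded correctly with probability $0.99$. □

*Proof of Theorem 2, part 1.* Rescale so that $\tau=1$. By Theorem 1, $X=\|\mu-\nu\|^2+B_k$ is at most one on close pairs and exceeds $\alpha^2k/(k+1)>1$ on far pairs. Put $M_j=\frac1\pi\int_0^\infty\operatorname{tr}S_t^j\,dt$, so that $B_k$ is a fixed linear combination of $M_1,\dots,M_k$. Fix $\eta$ small in terms of $\alpha$ and $k$.

The number $M_1=B_1$ is the squared $L^2$ distance between $t\mapsto(U_t-I)/(2\sqrt\pi)$ and $t\mapsto(V_t-I)/(2\sqrt\pi)$. Apply the Euclidean test to $M_1$ and to $\|\mu-\nu\|^2$. Both are at most one on close pairs, so reject if either estimate exceeds $3/2$. Otherwise, both are at most two and are known within $\eta$. This settles $k=1$.

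For $k\ge2$, it remains to estimate $M_2,\dots,M_k$ within $O_k(\eta)$. Lemma 7 gives

$$t\operatorname{tr}S_t=\int_t^\infty(t/u)^2\operatorname{tr}S_t\,du\le\pi M_1\le2\pi.$$

Hence $\operatorname{tr}S_t^j\le\min\{d,4\pi^2/t^2\}$ for $j\ge2$, and the scales outside $[\eta/d,1/\eta]$ contribute $O(\eta)$ to $M_j$. Let $t_i=(1+\eta)^i\eta/d$ range over this interval. Lemma 7 and $M_j\le2$ give

$$M_j=\frac\eta\pi\sum_it_i\operatorname{tr}S_{t_i}^j+O_k(\eta).\tag{5}$$

Let $A_i,B_i$ be the real $2d\times2d$ matrices of the maps $z\mapsto\frac12U_{t_i}\bar z$ and $z\mapsto\frac12V_{t_i}\bar z$. They are symmetric because $U_t$ and $V_t$ are complex symmetric. Their difference satisfies $\|D_i\|\le1$ and $\operatorname{tr}D_i^{2j}=2\operatorname{tr}S_{t_i}^j$.

Apply Lemma 8 with $R_i=\max\{1,4\pi/t_i\}$ and $L_i=\lceil L\sqrt{t_id}\rceil$. The resulting estimate of the sum in (5) has standard deviation at most

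$$C_{k,\eta}L^{-1/2}\sum_i(t_id)^{-1/4}\le C_{k,\eta}L^{-1/2}.$$

A large constant $L$ gives the required accuracy by Chebyshev's inequality. The cost is $O\big(\sum_i(t_id)^{1/2}t_i^{-\gamma_k}\big)$. Since $\gamma_k>1/2$, this geometric sum is $O(d^{\gamma_k})$. □

*Proof of Theorem 2, part 2.* Choose $p$ of degree at most $k$ with $p\le f\le\kappa p$ and $\kappa<\alpha^2$. Then $p(0)=0$. Let $D=P-P'$. By (1), it suffices to estimate $\frac12\operatorname{tr}p(D^2)$ within a small multiple of $\tau^2$.

We have $\mathrm{BW}^2\le\|D\|_F^2\le\min\{d,2\,\mathrm{BW}^2\}$, so we may assume $\tau^2\le d$. The Euclidean test either justifies rejection or certifies $\|D\|_F^2\le3\tau^2$ and estimates this quantity within $\eta\tau^2$. That suffices for $k=1$. If $\tau^2\le\eta$, each higher trace is at most $9\eta\tau^2$ and can be dropped. Otherwise, apply Lemma 8 with $R=\max\{1,3\tau^2\}$ and a large constant $L$. □

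### A.3 The approximation thresholds

*Proof of (2).* Substitute $z=1-x^2$. For $p$ of degree at most $k$ with $p(0)=0$, the ratio $p/f$ equals $(1+x)q(x^2)$, where $q$ is an arbitrary polynomial of degree at most $k-1$. Constant $q$ gives $\kappa_1=2$.

For $k=2$, the function $(1+x)(1-x^2/2)$ takes its minimum value one at $x=0$ and $x=1$. It takes its maximum value $(17+7\sqrt7)/27$ at $x_0=(\sqrt7-1)/3$. A better choice, scaled to have minimum one, would be at least as large at $0$ and $1$ and smaller at $x_0$. This is impossible, since the two polynomials $q$ differ by an affine function.

In general, $p\le f\le\kappa p$ implies that $1-p(1-x^2)/2$ approximates $|x|$ within $\kappa-1$ on $[-1,1]$. Every polynomial of degree at most $2k$ has uniform error at least $c/k$ for $|x|$ (Bernstein, 1914). Hence $\kappa_k\ge1+c/k$.

Finally, projectors satisfy $S_t=(P-P')^2/(1+t^2)$. For rank-one projectors at angle $\theta$, the quantity $B_k$ is therefore a polynomial of degree $k$ in $\sin^2\theta$. Theorem 1 gives $\kappa_k\le1+1/k$. □

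### A.4 Correlation created by a protocol

Following Girish et al. (2023), we let the players send extra messages that keep their conditional covariances small. One potential function controls both the correlation and the information in these messages.

*Proof of Theorem 4.* Rescale the vectors so that $\rho=s$, and pad every branch of the protocol to length $s$. A partial transcript corresponds to a rectangle $A\times B$, within which the inputs remain independent. Let $M,\Gamma_A$ be the conditional mean and covariance of $\xi$, and let $N,\Gamma_B$ be those of $\zeta$. Put

$$u=1+\frac1s\log\frac1{\Pr(A\times B)}.$$

Then $\|M\|^2,\|N\|^2\le su^m$, and $u$ never decreases. For a constant $L\ge1$ chosen below, call a player *clean* if that player's conditional covariance has norm at most $Lu^{m-1}$. Both players start clean, and a clean player stays clean while the other speaks. Define

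$$\Phi=\langle M,N\rangle^2+N^{\mathsf T}\Gamma_AN+M^{\mathsf T}\Gamma_BM-2Lu^{m-1}\big(\|M\|^2+\|N\|^2\big)+5Ls\,u^{2m-1}.$$

Initially $\Phi=5Ls$, and at all times

$$\Phi\ge\langle M,N\rangle^2+Ls\,u^{2m-1}.\tag{6}$$

*One message.* Suppose Bob is clean and Alice sends a message whose conditional probabilities $\pi_i$ satisfy $\sum_i\sqrt{\pi_i}\le4$. Write $\Delta$ for increments and $v=\mathbb E\|\Delta M\|^2$, with expectations conditional on the current rectangle. We have $\mathbb E\Delta M=0$, while $N$ and $\Gamma_B$ do not change. The terms of $\Phi$ behave as follows.

- The first two terms sum to $\mathbb E[\langle\xi,N\rangle^2\mid A]$, whose mean is unchanged.
- The third term increases in mean by at most $Lu^{m-1}v$.
- The quantity $u^{m-1}(\|M\|^2+\|N\|^2)$ increases in mean by at least $u^{m-1}v$.
- The variable $x=s\Delta u=\log(1/\pi_i)$ satisfies $\mathbb Ee^{x/2}\le4$. Since $\Delta(su^{2m-1})\le(2m-1)u^{2m-2}x(1+x)^{2m-2}$, its mean is at most $c_mu^{2m-2}$ for a constant $c_m\ge1$.

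Together these give

$$\mathbb E\Delta\Phi\le-Lu^{m-1}v+5Lc_mu^{2m-2}.\tag{7}$$

The same bound holds with the players exchanged. Fix $L=10c_m$.

*Original bits.* A single bit satisfies $\sum_i\sqrt{\pi_i}\le4$. If both players are clean, (6) and (7) give $\mathbb E\Delta\Phi\le(5c_m/s)\Phi$.

*Cleaning.* Suppose Alice is not clean after speaking. Let $e$ be a unit eigenvector of $\Gamma_A$ with eigenvalue $\sigma^2>Lu^{m-1}$. She sends the integer $i$ nearest to $\langle\xi-M,e\rangle/\sigma$. Then $\mathbb Ei^2\le4$, so

$$\sum_i\sqrt{\pi_i}\le\Big(5\sum_{i\in\mathbb Z}\frac1{1+i^2}\Big)^{1/2}<4.$$

The remaining variance in direction $e$ is at most $\sigma^2/4$, so $v\ge\frac34Lu^{m-1}$. Thus (7) gives $\mathbb E\Delta\Phi\le-1$. Alice repeats this step until she is clean. Since $\Phi\ge0$, the repetition ends almost surely, and by Fatou's lemma it does not increase $\mathbb E\Phi$. Bob does the same after each of his bits.

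After the $s$ original bits and their cleanings, $\mathbb E\Phi\le5Ls\,e^{5c_m}$. By (6), $\mathbb E\langle M,N\rangle^2\le C_ms$. The extended transcript determines $\Pi$, and $\langle M,N\rangle$ is the conditional mean of $\langle\xi,\zeta\rangle$ given that transcript. Jensen's inequality completes the proof. □

### A.5 One hidden angle

Fix $2\le r<d$. Spheres and the set of $r$-dimensional subspaces of $\mathbb R^d$ carry their uniform probability measures. Let $Jh(E)$ be the average of $h$ over the unit sphere of $E$. The adjoint $J^*$ averages over the subspaces containing a given unit vector.

Let $\mathcal H_j$ be the space of spherical harmonics of degree $2j$. We use the Funk–Hecke formula (Andrews et al., 1999). It states that averaging over the unit vectors with inner product $a$ to a given one multiplies $\mathcal H_j$ by

$$G_j(a)={}_2F_1\big(-j,\ j+\tfrac d2-1;\ \tfrac{d-1}2;\ 1-a^2\big).$$

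This is a polynomial of degree $j$ in $a^2$, and $|G_j|\le1$ on $[-1,1]$.

It follows that $J^*J$ acts on $\mathcal H_j$ as the scalar $\mathbb EG_j(a)$, where $a$ is one coordinate of a uniform point on $\mathbb S^{r-1}$. With rising factorials, $\mathbb E(1-a^2)^l=(\frac{r-1}2)_l/(\frac r2)_l$. The Pfaff–Saalschütz summation then evaluates this scalar as

$$\frac{(\frac12)_j\,(\frac{d-r}2)_j}{(\frac r2)_j\,(\frac{d-1}2)_j}\ \le\ \beta_j:=\frac{(\frac12)_j}{(\frac r2)_j}\ \le\ \frac{\sqrt{(2j)!}}{r^j}\ \le\ \Big(\frac{2j}r\Big)^j.\tag{8}$$

The sequence $\beta_j=\mathbb Ea^{2j}$ is decreasing.

**Lemma 9** (Moments of subspace averages). *Let $h\in\mathcal H_j$ with $1\le j\le d$, let $q\ge2$ be even, and put $x=jq/r$. Then, with an absolute constant $C$,*

$$\|Jh\|_q\le C^j(x+x^2)^{j/2}\|h\|_2.$$

For $jq\le r$, the growth in $q$ is that of a polynomial of degree $j$, although $h$ has degree $2j$.

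*Proof.* Extend $h$ to $\mathbb R^d$ as $h(y)=\langle T,y^{\otimes2j}\rangle$, with $T$ symmetric and traceless. Let $X$ be a standard Gaussian $d\times r$ matrix, let $u$ be uniform on $\mathbb S^{r-1}$, and set $Y=\mathbb E_uh(Xu)$. For independent copies $u_1,\dots,u_q$, Wick's formula gives

$$\mathbb EY^q=\sum_\pi T_\pi\;\mathbb E\prod_{\{a,b\}\in\pi}\langle u_a,u_b\rangle.$$

Here $\pi$ pairs the indices of $q$ copies of $T$, each pair joins copies labeled $a$ and $b$, and $T_\pi$ is the resulting full contraction. Since $T$ is traceless, only pairings with no pair inside a single copy contribute.

For these pairings $|T_\pi|\le\|T\|_F^q$, as one sees by contracting one copy at a time and using Cauchy–Schwarz. Each expectation in the sum is nonnegative, because it expands into monomial moments of uniform vectors. We may therefore replace every $T_\pi$ by $\|T\|_F^q$. The remaining sum is the diagram formula for products of Hermite polynomials (Janson, 1997). For a standard Gaussian $g\in\mathbb R^r$, this gives

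$$\|Y\|_q\le\|T\|_F\,\big\|\mathbb E_u\mathrm{He}_{2j}(\langle g,u\rangle)\big\|_q.$$

Let $g'$ be an independent copy of $g$. Then $\mathrm{He}_{2j}(\langle g,u\rangle)=\mathbb E_{g'}\big(u^{\mathsf T}(g+ig')\big)^{2j}$. Its average over $u$ is $\beta_j\mathbb E_{g'}Z^j$, where $Z=\sum_{l\le r}(g_l+ig_l')^2$. The summands of $Z$ are independent, centered and subexponential, so Bernstein's inequality gives $\|Z\|_n\le C\sqrt{n(r+n)}$. With (8),

$$\|Y\|_q\le\|T\|_F\,\beta_j\|Z\|_{jq}^j\le\sqrt{(2j)!}\,\|T\|_F\,C^j(x+x^2)^{j/2}.$$

Now let $E$ be the range of $X$ and $y=Xu\sim\mathcal N(0,I_d)$. By rotation invariance, $\|y\|$ is independent of $E$, and given both, $y/\|y\|$ is uniform in $E$. Hence $\mathbb E[Y\mid E]=\mathbb E\|y\|^{2j}\,Jh(E)$, and so $\|Jh\|_q\le d^{-j}\|Y\|_q$. Finally,

$$(2j)!\,\|T\|_F^2=\mathbb Eh(y)^2=\mathbb E\|y\|^{4j}\,\|h\|_2^2\le(5d)^{2j}\|h\|_2^2.$$

Combining these bounds proves the lemma. □

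For $a\in[0,1]$, choose a uniform pair of unit vectors $x,y$ with $\langle x,y\rangle=a$. Give Alice a uniform $r$-dimensional subspace containing $x$. Independently, give Bob one containing $y$. Write $\Pr_a$ for this law, whose two marginals are uniform.

**Proposition 10** (Response to one hidden angle). *Fix $k\ge2$ and let $2k\le s\le cr$, with $c$ a small absolute constant. Let $\psi(a)$ be the acceptance probability of a deterministic $s$-bit protocol under $\Pr_a$. There is a polynomial $p$ of degree at most $k-1$ such that, for all $a\in[0,1]$,*

$$|\psi(a)-p(a^2)|\le C_k\Big[\frac1{\sqrt s}\Big(\frac sr\Big)^k+\Big(\frac sr\Big)^{2k}\Big]+\Big(\frac2e\Big)^s.\tag{9}$$

Up to this error, a protocol responds only to the first $k-1$ powers of $a^2$.

*Proof.* Define $\xi_j(E)\in\mathcal H_j$ by $\langle\xi_j(E),h\rangle=Jh(E)$. For $j\ge1$, this vector is bounded and has mean zero, and (8) gives $\|\operatorname{Cov}\xi_j\|\le(2j/r)^j$.

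Let $A$ be a set of subspaces with probability $e^{-\ell}$. Hölder's inequality gives $|\mathbb E[Jh\mid A]|\le e^{\ell/q}\|Jh\|_q$. For $1\le j\le s$, take $q=2\lceil(s+\ell)/j\rceil$, so that $jq\le4(s+\ell)$ and $\ell/q\le j/2$. Lemma 9 yields

$$\big\|\mathbb E[\xi_j\mid A]\big\|^2\le(Cs/r)^j(1+\ell/s)^{2j}.\tag{10}$$

The function $J^*1_A$ is even, and its $\mathcal H_j$ component is $\Pr(A)\,\mathbb E[\xi_j\mid A]$. By Funk–Hecke, every leaf $A\times B$ of the protocol satisfies

$$\Pr\nolimits_a(A\times B)=\Pr(A)\Pr(B)\sum_{j\ge0}G_j(a)\,\big\langle\mathbb E[\xi_j\mid A],\mathbb E[\xi_j\mid B]\big\rangle.\tag{11}$$

Call a leaf *large* if $\Pr(A),\Pr(B)\ge e^{-s}$. There are at most $2^s$ leaves and the marginals are uniform, so the other leaves have total $\Pr_a$-probability at most $(2/e)^s$. Sum (11) over the large accepting leaves, and split the degrees into three ranges.

*Degrees $j<k$.* These terms define $p(a^2)$.

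*Degrees $k\le j<2k$.* Apply Theorem 4 to independent uniform subspaces, with $\xi_j$ on both sides, $m=2j$ and $\rho=C_k(s/r)^j$. Its hypotheses follow from (10) and the covariance bound. By Cauchy–Schwarz, each such degree contributes at most $C_k(s/r)^j/\sqrt s$.

*Degrees $j\ge2k$.* By (8), $J$ has squared norm at most $\beta_s$ on $\bigoplus_{j>s}\mathcal H_j$. A large leaf has $\|1_A/\Pr(A)\|_2^2\le e^s$. Together with (10), this gives

$$\sum_{j\ge2k}\big\|\mathbb E[\xi_j\mid A]\big\|^2\le\sum_{j=2k}^s(4Cs/r)^j+(2es/r)^s\le C_k(s/r)^{2k}.$$

The same holds for $B$. The weights $\Pr(A)\Pr(B)$ sum to at most one, so Cauchy–Schwarz completes the proof. □

### A.6 The lower bounds

*Proof of Theorem 3.* Let $n=\lfloor\lambda d\rfloor$, $r=\lfloor\lambda^2d\rfloor$ and $N=n+r-1$, with $\lambda$ small. Define $\mathcal D_b$ as follows.

- Independently for $i\le n$, draw $z_i\sim\omega_b$ and a uniform pair of unit vectors $x_i,y_i$ with inner product $a_i=\sqrt{1-z_i}$.
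- For $n<i\le N$, draw $x_i$ and $y_i$ independently and uniformly.
- Give Alice the projector onto the span of the $x_i$, and Bob the projector onto the span of the $y_i$.

Both ranks equal $N$ almost surely.

*The angles.* Let $X,Y$ be the matrices with these columns, and let $A=\operatorname{diag}(a_1,\dots,a_n,0,\dots,0)$. Independent uniform unit vectors have mean squared inner product $1/d$. Hence each of $X^{\mathsf T}X-I$, $Y^{\mathsf T}Y-I$ and $X^{\mathsf T}Y-A$ has mean squared Frobenius norm at most $N^2/d$.

The polar factor $\tilde X=X(X^{\mathsf T}X)^{-1/2}$ satisfies $\|\tilde X-X\|_F\le\|X^{\mathsf T}X-I\|_F$, and likewise for $\tilde Y$. Therefore

$$\mathbb E\|\tilde X^{\mathsf T}\tilde Y-A\|_*\le\sqrt N\;\mathbb E\big(\|\tilde X-X\|_F+\|\tilde Y-Y\|_F+\|X^{\mathsf T}Y-A\|_F\big)\le3N\sqrt{N/d}.$$

The singular values of $\tilde X^{\mathsf T}\tilde Y$ are the numbers $\cos\theta_i$. Mirsky's inequality bounds the $\ell_1$ distance between the ordered singular values of two matrices by the nuclear norm of their difference (Bhatia, 1997). For any $\delta>0$, uniform continuity gives $|\varphi(1-a^2)-\varphi(1-a'^2)|\le\delta+C_\delta|a-a'|$. Hence

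$$\mathbb E\Big|\sum_{i\le N}\varphi(\sin^2\theta_i)-\sum_{i\le n}\varphi(z_i)\Big|\le\delta N+3C_\delta N\sqrt{N/d}+r|\varphi(1)|.$$

Choosing $\delta$ and then $\lambda$ small makes this an arbitrarily small multiple of $n$. Markov's inequality and the law of large numbers prove property 1.

*Indistinguishability.* It suffices to treat deterministic protocols with $s=\lfloor cd^{\gamma_k}\rfloor$ bits. Change the laws of $z_1,\dots,z_n$ from $\omega_0$ to $\omega_1$, one at a time. At step $i$, condition on the pairs $(x_l,y_l)$ with $l\le n$ and $l\ne i$. The two inputs are then functions of

$$\operatorname{span}(x_i,x_{n+1},\dots,x_N)\qquad\text{and}\qquad\operatorname{span}(y_i,y_{n+1},\dots,y_N),$$

respectively. Given $a_i$, these subspaces have law $\Pr_{a_i}$, so Proposition 10 applies. The polynomial $p(a_i^2)=p(1-z_i)$ has the same mean under $\omega_0$ and $\omega_1$. Each step therefore changes the acceptance probability by at most twice the right side of (9). The total change is at most

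$$C_{k,\lambda}\Big[\frac{s^{k-1/2}}{d^{k-1}}+d\Big(\frac sd\Big)^{2k}\Big]+2d\Big(\frac2e\Big)^s\le C_{k,\lambda}\,c^{k-1/2}+o(1).$$

Here we used $\gamma_k(k-\frac12)=k-1$ and $2k(1-\gamma_k)>1$. A small $c$ proves property 2. □

*Proof of Theorem 2, part 3.* Let $\mathcal P$ be the space of polynomials of degree at most $k-1$ that vanish at zero. Since $\alpha^2<\kappa_{k-1}$, the constraints

$$\alpha^{-2}f(z)\le p(z)\le f(z),\qquad z\in(0,1],$$

have no solution in $\mathcal P$. The constraints at any $k-1$ distinct points define a compact set, so some finite subfamily is already infeasible. Farkas' lemma then gives finitely supported nonnegative measures $\omega_0,\omega_1$ that agree on $\mathcal P$ and satisfy

$$\int f\,d\omega_1>\alpha^2\int f\,d\omega_0.$$

Multiply both by a small common constant and add mass at zero to make them probability measures. Their moments now agree up to order $k-1$.

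Choose $\vartheta$ with $\int f\,d\omega_0<\vartheta<\alpha^{-2}\int f\,d\omega_1$. Apply Theorem 3 with $\varphi=f$ and a small $\eta$, and set $\tau^2=\vartheta n$. By (1), a pair from $\mathcal D_0$ is close and a pair from $\mathcal D_1$ is far, each with probability at least $0.99$. A correct scheme has acceptance probabilities differing by more than $0.3$, so it reads more than $cd^{\gamma_k}$ bits.

Both distance conditions hold with a margin of order $\sqrt d$. Adding $\delta I$ to both covariances changes their distance by at most $2\sqrt{\delta d}$. A small constant $\delta$ therefore gives the statement for bounded condition numbers. □

### A.7 The applications

*Proof of Corollary 5.* Choose $\alpha'>\sqrt{1+1/k}$ and $\eta>0$ with $\alpha'(1+\eta)\le\alpha$. Prepare each component for the thresholds $(\delta/\alpha')(1+\eta)^l$, $l\ge0$, up to the first that exceeds one. Repeat each test $O(\log(KM/\delta))$ times and take majorities, so that all tests are correct with probability at least $2/3$.

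For a component pair at distance $w$, let $\hat w$ be $\alpha'$ times the smallest accepted threshold. Then $w\le\hat w\le\alpha w+\delta$. Minkowski's inequality transfers this bound to every coupling. Minimizing over couplings gives the bound for MW. □

*Proof of Corollary 6.* The product of the two reflections rotates each principal plane by $2\theta_i$. The trace of its $k$th power is therefore $d-\sum_i\varphi(\sin^2\theta_i)$, where $\varphi(\sin^2\theta)=2-2\cos2k\theta$. The polynomial $\varphi$ vanishes at zero and has degree exactly $k$. Lemma 8, with $D=P-P'$ and $R=d$, gives the upper bound.

For the lower bound, let $\omega_b$ give mass $2^{1-k}\binom kl$ to $l/k$ for each $0\le l\le k$ with $l\equiv b\pmod2$. Then $\omega_0-\omega_1$ is a multiple of a $k$th finite difference. It annihilates polynomials of degree below $k$ and does not annihilate $\varphi$. By Theorem 3, the normalized traces under $\mathcal D_0$ and $\mathcal D_1$ lie, with probability at least $0.99$, in two intervals separated by a constant depending only on $k$. A sufficiently accurate estimate distinguishes the two distributions, and hence requires $\Omega(d^{\gamma_k})$ bits. □
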